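# A Short Proof for Clustering Coresets from Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset replaces a large clustering instance by a small weighted subset. Carmel and Krauthgamer [NeurIPS 2026] showed that an $\epsilon$-coreset for Euclidean $(k,z)$-clustering can be built from noisy distance comparisons and few exact distance queries. We give a short proof of their theorem that cites only textbook inequalities from probability. Majority votes provide an upper bound on each point's distance to a center, and one round of importance sampling from these bounds produces the coreset. The proof needs no noisy sorting, ring decomposition, intermediate coreset or earlier coreset theorem. It also gives a stronger statement: every fixed noise rate below $1/2$ is allowed, and $O(k^2\log^2 n)$ distance queries suffice, regardless of $\epsilon$, $z$ and the dimension.

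## 1 Introduction

Center-based clustering summarizes a dataset by a few representative locations. In Euclidean $(k,z)$-*clustering*, the input is a set $P\subset\mathbb R^d$ of $n$ points, an integer $k\ge1$ and a real $z\ge1$. A *center set* is a nonempty $A\subset\mathbb R^d$ with $|A|\le k$, and its cost is
$$\mathrm{cost}_z(A,P):=\sum_{p\in P}\mathrm{dist}(p,A)^z .$$
An $\epsilon$-*coreset* is a subset $S\subseteq P$ with positive weights $w$ such that every center set $A$ satisfies
$$\mathrm{cost}_z(A,S):=\sum_{p\in S}w(p)\,\mathrm{dist}(p,A)^z\in(1\pm\epsilon)\,\mathrm{cost}_z(A,P).$$

Measuring a distance can be far more expensive than judging which of two pairs is closer. The *Rank-Measure (RM) model* captures this gap with two oracles. A *quadruplet oracle* compares two distances and errs with probability at most $\varphi$, and asking again does not change its answer. A *distance oracle* is exact, and should be called as rarely as possible.

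Carmel and Krauthgamer [2026, Theorem 1.1] proved that, for $\varphi<1/4$ and $1/\delta\le\mathrm{poly}(n)$, one can construct in this model, with probability $1-\delta$, an $\epsilon$-coreset of size
$$2^{O(z\log z)}\epsilon^{-2}k\min(\epsilon^{-z},k)\,\mathrm{polylog}(k/\epsilon)\log(1/\delta).$$
Their algorithm makes $O(kn\,\mathrm{polylog}\,n)$ quadruplet queries, and its number of distance queries is
$$2^{O(z\log z)}\epsilon^{-2}k^2\min(\epsilon^{-2},d)\log^2n\cdot\mathrm{polylog}(\epsilon^{-1}k\log n).$$

### 1.1 Our contribution

We prove the following strengthening directly. Logarithms in asymptotic bounds are taken to be at least $1$.

**Theorem 1.1 (Main result).** *Fix $\varphi<1/2$. Given RM-model access to an $n$-point set $P\subset\mathbb R^d$ and parameters $k,z\ge1$, $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$, the algorithm of Section 3 outputs, with probability at least $1-\delta$, an $\epsilon$-coreset $S$ for $(k,z)$-clustering with*
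$$|S|\le 2^{O(z\log z)}\epsilon^{-2}k\min(\epsilon^{-z},k)\big(\log^3(k/\epsilon)+\log(1/\delta)\big).$$
*It always makes $O(kn\log^2(n/\delta))$ quadruplet queries and $O(k^2\log^2(n/\delta))$ distance queries.*

For $1/\delta\le\mathrm{poly}(n)$, each of these three bounds implies its counterpart above.

The original proof implements the ring decomposition of Chen [2009] and rests on seven outside results:

- clustering from comparisons [Raychaudhury et al., 2026];
- a constant-factor approximation algorithm [Mettu and Plaxton, 2004];
- sorting under persistent noise [Geissmann et al., 2025];
- uniform sampling in rings [Braverman et al., 2022];
- terminal embeddings [Narayanan and Nelson, 2019];
- iterative size reduction [Braverman et al., 2021];
- the full-access coreset theorem [Cohen-Addad et al., 2022].

We invoke none of them. In particular, the size bound is proved here as well.

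### 1.2 Technical overview

The sampling step does not need to know any point's distance to its center, even approximately. It is enough to have *upper bounds* $r(p)$ on these distances with $\sum_p r(p)^z\le 2^{O(z)}\mathrm{OPT}$. An individual bound may be arbitrarily loose. This removes the need to sort points or to place them in their correct rings.

Such bounds are easy to obtain. We measure $O(k\log n)$ random pairs and keep $O(\log n)$ short ones as *pivots*. We then pick a random point $q$ and remove every point whose distance to $q$ is reported to be at most a majority of the pivots. The longest pivot bounds the distance from $q$ to all removed points. Each round removes an $\Omega(1/k)$ fraction of the points in expectation. Persistent noise causes no trouble, because every comparison involves $q$, which is then discarded.

After merging the resulting groups into $k$ clusters, we sample once. A cluster that is far from a center set only needs its total weight preserved. For the other clusters we apply Dudley's inequality, with a covering bound that follows from the law of cosines. Only the sample is covered, so neither $n$ nor $d$ enters the size bound.

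Section 3 describes the algorithm and Section 4 analyzes it. The lemmas are proved in Appendix A.

### 1.3 Related work

Clustering with a quadruplet oracle was initiated by Addanki et al. [2021]. Constant-factor guarantees for $k$-median and $k$-means were obtained by Galhotra et al. [2024] and Raychaudhury et al. [2025, 2026]. Our Step 1 is a variant of successive sampling [Mettu and Plaxton, 2004, Har-Peled and Mazumdar, 2004]. Its vote is closest to the test against "guard" points of Raychaudhury et al. [2026], who find the guards by noisy sorting and use the test as a filter before a nearest-neighbor search. Here the pivots are measured pairs, and the vote alone determines the assignment. Step 2 is the standard reclustering argument [Guha et al., 2003].

Step 3 is a form of sensitivity sampling [Feldman and Langberg, 2011]. It stratifies the distribution of Bansal et al. [2024] and substitutes upper bounds for distances. The plan of its analysis is due to Cohen-Addad et al. [2021, 2022]: treat far clusters separately, bound the variance by $\min(k,\epsilon^{-z})$, and use chaining. Covers that depend on the sample also appear in Bansal et al. [2024]. What we add is a short execution of this plan that works for every $z$, tolerates loose upper bounds, and needs no grouping by cost. Sharper full-access bounds are known in some regimes [Huang et al., 2024, Hu et al., 2026].

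Three smaller devices are also borrowed. Describing a center relative to its nearest data point comes from terminal embeddings (see Narayanan and Nelson [2019]). Covering linear functions by perceptron updates follows Zhang [2002]. Bounding an expected supremum in terms of itself follows Rudelson [1999].

## 2 Preliminaries

Let $A^*$ be an optimal center set and $\mathrm{OPT}:=\mathrm{cost}_z(A^*,P)$. For $f:P\to\mathbb R$, write $\|f\|_z:=(\sum_p|f(p)|^z)^{1/z}$. A *pair* is a two-element set $e=\{p,q\}\subseteq P$, and its length is $\mathrm{len}(e):=\mathrm{dist}(p,q)$.

A distance query returns $\mathrm{len}(e)$. A quadruplet query asks whether $\mathrm{len}(e)\le\mathrm{len}(e')$. The answers are drawn once, independently for distinct comparisons, and each is wrong with probability at most $\varphi$. Comparing a pair with itself needs no query. Constants in the query bounds may depend on $\varphi$.

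We use the following standard inequalities.

**Fact 2.1 (Concentration; McDiarmid, 1989, Hoeffding, 1963).**

(a) *Let $F$ be a function of $M$ independent variables, and suppose that changing one variable changes $F$ by at most $c$. For $t>0$, each of the events $F\ge\mathbb EF+t$ and $F\le\mathbb EF-t$ has probability at most $\exp(-2t^2/(Mc^2))$.*

(b) *If $X$ counts the marked elements in a uniform sample without replacement, then $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$.*

**Fact 2.2 (Symmetrization and Dudley's inequality; van der Vaart and Wellner, 1996, Lemma 2.3.6, Wainwright, 2019, Theorem 5.22).** *Let $\xi$ be uniform in $\{-1,1\}^M$.*

(a) *Let $x_1,\dots,x_M$ be finitely supported random variables, independent of each other and of $\xi$. Let $\{v(A)\}_A$ be a bounded family of random vectors in $\mathbb R^M$, where $v_i(A)$ depends only on $A$ and $x_i$. Then*
$$\mathbb E\sup_A\Big|\sum_i\big(v_i(A)-\mathbb Ev_i(A)\big)\Big|\le2\,\mathbb E\sup_A|\langle\xi,v(A)\rangle| .$$

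(b) *Let $V\subset\mathbb R^M$ consist of vectors of Euclidean norm at most $\sigma$, and let $\mathcal N(\theta)$ be the least number of radius-$\theta$ balls centered in $V$ that cover $V$. Then*
$$\mathbb E\sup_{v\in V}|\langle\xi,v\rangle|\le O\Big(\sigma+\int_{\sigma/\sqrt M}^{\sigma}\sqrt{\ln(2\mathcal N(\theta))}\,d\theta\Big).$$

## 3 Algorithm description

The algorithm has three steps, and only the first two make queries. Set
$$L:=\big\lceil(\tfrac12-\varphi)^{-2}\ln(6n/\delta)\big\rceil,\qquad s:=32kL .$$

**Step 1: Peeling by majority vote.** This step gives every point $p$ a *leader* $\ell(p)\in P$ and a bound $b(p)$. Start with $U:=P$. While $|U|>s$, and for at most $2s$ rounds, do the following.

1. Draw $s$ pairs from $U$ uniformly without replacement, query their lengths, and list them as $e_1,\dots,e_s$ by nondecreasing length. The *pivots* are $e_{L+1},\dots,e_{2L}$.
2. Independently draw a uniform $q\in U$. For each $p\in U\setminus\{q\}$, hold a *vote*: for every pivot $e$, ask the quadruplet oracle whether $\mathrm{dist}(p,q)\le\mathrm{len}(e)$.
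3. Remove from $U$ the point $q$ and every point that received more than $L/2$ Yes answers. Give each removed point the leader $q$ and the bound $\mathrm{len}(e_{2L})$.

If $|U|>s$ at the end, abort. Otherwise, every remaining point becomes its own leader, with bound $0$.

**Step 2: Merging into $k$ clusters.** Query all distances between leaders. Choose a set $C=\{c_1,c_2,\dots\}$ of at most $k$ leaders that minimizes $\sum_p\mathrm{dist}(\ell(p),C)^z$. Put each point $p$ in the cluster $P_j$ of a center $c_j$ nearest to $\ell(p)$, discard empty clusters, and set
$$r(p):=b(p)+\mathrm{dist}(\ell(p),C).$$

**Step 3: Sampling.** For each cluster $P_j$ and each $p\in P_j$, define
$$n_j:=|P_j|,\qquad \Phi_j:=\sum_{x\in P_j}r(x)^z,\qquad \rho_j:=(\Phi_j/n_j)^{1/z},\qquad u(p):=r(p)^z+\rho_j^z ,$$
and let $\Phi:=\sum_j\Phi_j$. If $\Phi_j=0$, let $S_j$ consist of $c_j$ with weight $n_j$. Otherwise, let $S_j$ consist of
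$$m_j:=\lceil m(1/k+\Phi_j/\Phi)\rceil$$
independent draws from $P_j$, where $m$ is set in (2) below. A draw equals $p$ with probability $u(p)/(2\Phi_j)$, and then receives weight $w(p):=2\Phi_j/(m_ju(p))$. Output $S:=\bigcup_jS_j$, adding up the weights of repeated points.

## 4 Analysis

### 4.1 Step 1: Peeling by majority vote

**Lemma 4.1.** *With probability at least $1-\delta/2$, Step 1 does not abort, $\mathrm{dist}(p,\ell(p))\le b(p)$ for all $p\in P$, and $\|b\|_z\le4\,\mathrm{OPT}^{1/z}$.*

### 4.2 Step 2: Merging into $k$ clusters

**Lemma 4.2.** *If the conclusions of Lemma 4.1 hold, then for $\alpha=14$,*
$$\mathrm{dist}(p,c_j)\le r(p)\ \text{ for all } j \text{ and } p\in P_j,\qquad\text{and}\qquad\Phi\le\alpha^z\,\mathrm{OPT}.\tag{1}$$

### 4.3 Step 3: Sampling

Fix any clusters and bounds that satisfy (1) for some $\alpha\ge1$. A cluster with $\Phi_j=0$ lies entirely at $c_j$ and is represented exactly, so we ignore such clusters from now on. If any cluster remains, then $\mathrm{OPT}>0$ by (1).

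Set $\gamma:=\epsilon/(20z)$ and $B:=2(3\alpha)^z\min(k,\gamma^{-z})$. For a sufficiently large absolute constant $K$, let $m\ge3$ be the least integer with
$$m\ge Kz\gamma^{-2}B(k+B)\big(\ln^3m+\ln(1/\delta)\big).\tag{2}$$
In particular $m\ge\max(k,B,1/\gamma)$. Since $k+B\le3(3\alpha)^zk$, we have
$$|S|\le2m+k\le3m\le(2z\alpha)^{O(z)}\epsilon^{-2}k\min(\epsilon^{-z},k)\big(\log^3(k/\epsilon)+\log(1/\delta)\big).\tag{3}$$

Given a center set $A$, write $D_j:=\mathrm{dist}(c_j,A)$. Call $P_j$ *far* from $A$ if $D_j>\rho_j/\gamma$, and *near* $A$ otherwise.

**Lemma 4.3 (Far clusters).** *With probability at least $1-\delta/4$, for every center set $A$ and every $P_j$ far from $A$,*
$$\mathrm{cost}_z(A,S_j)\in(1\pm\epsilon/2)\,\mathrm{cost}_z(A,P_j).$$

For near clusters, we show that center sets can behave in only a few ways on a fixed sample. This is the one place where Euclidean geometry matters.

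**Lemma 4.4 (Few types).** *Let $x_1,\dots,x_M\in\mathbb R^d$ and $R_1,\dots,R_M>0$, and put $\tau_i(A):=\min(\mathrm{dist}(x_i,A),R_i)$. For every $\eta\in(0,1]$ and integer $H\ge1$, the center sets can be divided into at most $\big(M(MH+1)(2M+1)^{1/\eta^2}\big)^k$ types, so that any $A,A'$ of the same type satisfy*
$$\tau_i(A)\le(1+4\eta)\,\tau_i(A')+3R_i/H\qquad\text{for all } i.$$

**Lemma 4.5 (Near clusters).** *With probability at least $1-\delta/4$, for every center set $A$,*
$$\Big|\sum_{j:\,P_j\text{ near }A}\big(\mathrm{cost}_z(A,S_j)-\mathrm{cost}_z(A,P_j)\big)\Big|\le\frac\epsilon2\,\mathrm{cost}_z(A,P).$$

### 4.4 Algorithm correctness

*Proof of Theorem 1.1.* By Lemmas 4.1 and 4.2, condition (1) holds with $\alpha=14$ except with probability $\delta/2$. Given such an outcome, the conclusions of Lemmas 4.3 and 4.5 both hold except with probability $\delta/2$. Adding their errors shows that $S$ is an $\epsilon$-coreset, and (3) bounds its size.

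Step 1 runs for at most $2s$ rounds and, unless it aborts, creates at most $3s$ leaders. This gives the query counts in Table 1. $\square$

**Table 1:** Upper bounds on the queries made in each step.

| Step | Description | Quadruplet queries | Distance queries |
|---|---|---|---|
| 1 | Peeling | $2snL$ | $2s^2$ |
| 2 | Merging | $0$ | $9s^2/2$ |
| 3 | Sampling | $0$ | $0$ |
| | Total | $O(kn\log^2(n/\delta))$ | $O(k^2\log^2(n/\delta))$ |

*Remark.* Like the original theorem, Theorem 1.1 concerns size and query complexity. For polynomial running time, replace the exact minimization in Step 2 by local search, which approximates the $z$-th root of the objective within a factor $O(z)$ [Gupta and Tangwongsan, 2008]. Then $\alpha=O(z)$, and by (3) all the stated bounds are unchanged.

## A Deferred Proofs

### A.1 Proof from Section 4.1

*Proof of Lemma 4.1.* Every round removes a point, so there are at most $n$ rounds and at most $n^2$ votes. We show that each of the three conclusions fails with probability at most $\delta/6$. Note that $L\ge4\ln(6n/\delta)$.

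*The bounds are valid.* Condition on all earlier rounds and on the current pivots and leader. Every earlier comparison involved an earlier leader, which is no longer in $U$. Hence the comparisons in any one vote are distinct and were not asked in earlier rounds, so their errors are independent. By Fact 2.1(a), the probability that at least half of its answers are wrong is at most
$$e^{-2(1/2-\varphi)^2L}\le(\delta/(6n))^2.$$
Outside this event, $p$ is removed if $\mathrm{dist}(p,q)\le\mathrm{len}(e_{L+1})$, and is kept if $\mathrm{dist}(p,q)>\mathrm{len}(e_{2L})$. By a union bound over the votes, $\mathrm{dist}(p,\ell(p))\le b(p)$ for all $p$, except with probability $\delta/6$.

*The step does not abort.* Consider one round, and rank the $T=\binom{|U|}2$ pairs by length, breaking ties in a fixed way. The sampled ranks divide the other ranks into $s+1$ gaps of equal expected size. So the $(L+1)$-st smallest sampled rank has mean
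$$\frac{(L+1)(T+1)}{s+1}\ge\frac{LT}{s}=\frac T{32k}.$$
For uniform $p\in U\setminus\{q\}$, the pair $\{p,q\}$ is uniform and independent of the sample. Its length is therefore at most $\mathrm{len}(e_{L+1})$ with probability at least $1/(32k)$, and in that case $p$ is removed with probability at least $1/2$.

It follows that each round shrinks the expectation of $|U|\cdot\mathbf 1[|U|>s]$ by a factor of $1-1/(64k)$ or better. By Markov's inequality, the probability of aborting after $2s=64kL$ rounds is at most $ne^{-L}\le\delta/6$.

*The bounds are small.* Let $\Delta_1\ge\dots\ge\Delta_n$ be the distances from the points of $P$ to $A^*$. In a round with $|U|=N$, at least $N/2$ points of $U$ lie within $\Delta_{\lceil N/2\rceil}$ of $A^*$. Group them by their nearest center in $A^*$. By Cauchy–Schwarz and $N\ge8k$, the number of ordered pairs of distinct points in a common group is at least
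$$N^2/(4k)-N\ge N^2/(8k).$$
Thus at least a $1/(8k)$ fraction of the pairs in $U$ have length at most $2\Delta_{\lceil N/2\rceil}$, and the sample contains at least $4L$ such pairs in expectation. By Fact 2.1(b), except with probability $ne^{-L/2}\le\delta/6$, every round has $\mathrm{len}(e_{2L})\le2\Delta_{\lceil N/2\rceil}$.

Now list $P$ in reverse order of removal, starting with the points never removed. The $i$-th point either has bound $0$ or was removed in a round with $N\ge i$. Hence
$$\sum_pb(p)^z\le\sum_{i=1}^n\big(2\Delta_{\lceil i/2\rceil}\big)^z\le2^{z+1}\mathrm{OPT}\le4^z\,\mathrm{OPT}.\qquad\square$$

### A.2 Proof from Section 4.2

*Proof of Lemma 4.2.* The first claim is the triangle inequality. For the second, move each center of $A^*$ to its nearest leader. This at most doubles the distance from any leader to the center set. By the choice of $C$ and Minkowski's inequality,
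$$\|\mathrm{dist}(\ell(\cdot),C)\|_z\le2\,\|\mathrm{dist}(\ell(\cdot),A^*)\|_z\le2\big(\|b\|_z+\mathrm{OPT}^{1/z}\big)\le10\,\mathrm{OPT}^{1/z}.$$
Therefore $\Phi^{1/z}=\|r\|_z\le14\,\mathrm{OPT}^{1/z}$. $\square$

### A.3 Proofs from Section 4.3

*Proof of Lemma 4.3.* The total weight $W_j$ of $S_j$ has mean $n_j$ and is a sum of $m_j\ge m/k$ independent terms in $[0,2n_j/m_j]$. By Fact 2.1(a) and (2), we have $W_j\in(1\pm\gamma)n_j$ for all $j$, except with probability $2ke^{-\gamma^2m/(2k)}\le\delta/4$. Assume this holds.

Let $P_j$ be far from $A$, and put $Y:=n_j^{1/z}D_j$, so that $\Phi_j^{1/z}\le\gamma Y$. Every $p\in P_j$ satisfies $|\mathrm{dist}(p,A)-D_j|\le r(p)$. Summing over the draws in $S_j$, we always have $\sum w(p)r(p)^z\le\sum w(p)u(p)=2\Phi_j$. Minkowski's inequality therefore gives
$$\big|\mathrm{cost}_z(A,P_j)^{1/z}-Y\big|\le\gamma Y,\qquad\big|\mathrm{cost}_z(A,S_j)^{1/z}-W_j^{1/z}D_j\big|\le2\gamma Y .$$
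Since $W_j^{1/z}D_j\in(1\pm\gamma)Y$, the ratio $\mathrm{cost}_z(A,S_j)/\mathrm{cost}_z(A,P_j)$ lies between $(1-5\gamma)^z$ and $(1+5\gamma)^z$. As $\gamma=\epsilon/(20z)$, both lie in $1\pm\epsilon/2$. $\square$

*Proof of Lemma 4.4.* List each center set as a $k$-tuple, repeating centers if needed. Since $\tau_i(A)=\min_{a\in A}\tau_i(\{a\})$, it suffices to treat one center and then take $k$-tuples of types.

Write a center as $a=x+tg$, where $x$ is a nearest point to $a$ among $x_1,\dots,x_M$, $t\ge0$, and $\|g\|=1$. Let $f_i$ be the unit vector in the direction of $x_i-x$, or $0$ if $x_i=x$. The type of $a$ records three items:

1. The point $x$.
2. The interval containing $t$, when the $MH$ numbers $jR_i/H$ (for $1\le i\le M$ and $1\le j\le H$) cut $[0,\infty)$ into left-closed, right-open intervals.
3. A vector $y$ with $|\langle g-y,f_i\rangle|\le\eta$ for all $i$, found as follows.

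Start from $y=0$. While some $i$ violates the condition, add $\pm\eta f_i$ to $y$, using the sign of $\langle g-y,f_i\rangle$. Each update lowers $\|g-y\|^2$ by more than $\eta^2$, so there are at most $1/\eta^2$ updates. Given $x$, there are thus at most $(2M+1)^{1/\eta^2}$ possible vectors $y$, which proves the count.

Let $a=x+tg$ and $a'=x+t'g'$ have the same type. Fix $i$, and put $h:=\|x_i-a\|$ and $h':=\|x_i-a'\|$. Because $x$ is nearest to both centers,
$$t\le h,\qquad t'\le h',\qquad\|x_i-x\|\le2\min(h,h')\le h+h'.$$
If $t\ge R_i$, then also $t'\ge R_i$, and both truncated distances equal $R_i$. Otherwise $|t-t'|\le R_i/H$. By the law of cosines,
$$h^2-h'^2=(t-t')(t+t')-2\|x_i-x\|\,\big\langle(t-t')g+t'(g-g'),\,f_i\big\rangle .$$
We may assume $h+h'>0$. Dividing by it and using $|\langle g-g',f_i\rangle|\le2\eta$ yields
$$h-h'\le3|t-t'|+4\eta t'\le3R_i/H+4\eta h'.$$
So $h\le(1+4\eta)h'+3R_i/H$, and this remains true when $h$ and $h'$ are truncated at $R_i$. $\square$

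*Proof of Lemma 4.5.* Let $x_1,\dots,x_M$ be all the draws, so $M\le3m$. Put $\lambda(A):=1/\mathrm{cost}_z(A,P)\le1/\mathrm{OPT}$, and define
$$v_i(A):=\lambda(A)\,w(x_i)\,\mathrm{dist}(x_i,A)^z$$
if the cluster of $x_i$ is near $A$, and $v_i(A):=0$ otherwise. The sampling is unbiased, so $\sum_i\mathbb Ev_i(A)\le1$ is the fraction of $\mathrm{cost}_z(A,P)$ that comes from near clusters. We must show that
$$Z:=\sup_A\Big|\sum_i\big(v_i(A)-\mathbb Ev_i(A)\big)\Big|$$
is at most $\epsilon/2$ with probability at least $1-\delta/4$.

*Every coordinate is at most $B/m$.* Let $x_i\in P_j$, with $P_j$ near $A$. Then
$$\mathrm{dist}(x_i,A)\le r(x_i)+D_j\le u(x_i)^{1/z}(1+D_j/\rho_j).\tag{4}$$
Set $R_i:=2u(x_i)^{1/z}/\gamma$ and $G:=2(2\alpha/\gamma)^z$. From $D_j/\rho_j\le1/\gamma$ and $\Phi_j/m_j\le\Phi/m\le\alpha^z\mathrm{OPT}/m$, we get
$$\mathrm{dist}(x_i,A)\le R_i\qquad\text{and}\qquad w(x_i)R_i^z\le G\cdot\mathrm{OPT}/m.\tag{5}$$
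Hence $v_i(A)\le G/m$.

For a second bound, apply Minkowski's inequality to $D_j\le r(p)+\mathrm{dist}(p,A)$ over $p\in P_j$. This gives $n_j^{1/z}D_j\le\Phi_j^{1/z}+\mathrm{cost}_z(A,P)^{1/z}$. Together with (4), (1) and $m_j\ge m/k$, it yields
$$v_i(A)\le\frac{2\lambda(A)}{m_j}\big(\Phi_j^{1/z}+n_j^{1/z}D_j\big)^z\le\frac{2k(3\alpha)^z}m .$$
The two bounds show that $0\le v_i(A)\le B/m$. Consequently, for every $A$,
$$\|v(A)\|_2^2\le\frac Bm\sum_iv_i(A)\le\frac Bm(1+Z)=:\sigma^2 .$$

*The vectors $v(A)$ have small covers.* Fix the draws and $\eta\in(0,1]$, and apply Lemma 4.4 with $H:=\lceil G/\eta\rceil$. Subdivide each type according to the set of near clusters and the integer $\lceil H\cdot\mathrm{OPT}\cdot\lambda(A)\rceil$. This multiplies the number of types by at most $2^kH$. Since $G\le B\gamma^{-z}\le m^{z+1}$, there are $\exp(O(zk\eta^{-2}\ln m))$ resulting classes.

Let $A,A'$ lie in one class, so that $|\lambda(A)-\lambda(A')|\le1/(H\cdot\mathrm{OPT})$. Coordinates in far clusters vanish for both. For $x_i$ in a near cluster, (5) shows that its distances to $A$ and $A'$ equal $\tau:=\tau_i(A)$ and $\tau':=\tau_i(A')$. Suppose that $\tau\ge\tau'$. By Lemma 4.4,
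$$\tau^z-\tau'^z\le z\tau^{z-1}(\tau-\tau')\le4z\eta\,\tau^z+3zR_i^z/H.$$
Using (5) again,
$$|v_i(A)-v_i(A')|\le\lambda(A)w(x_i)(\tau^z-\tau'^z)+|\lambda(A)-\lambda(A')|\,w(x_i)R_i^z\le4z\eta\,v_i(A)+\frac{(3z+1)G}{mH}.$$
The case $\tau<\tau'$ is symmetric, so every coordinate satisfies
$$|v_i(A)-v_i(A')|\le4z\eta\,\big(v_i(A)+v_i(A')+1/m\big).$$
As $\sqrt M/m\le\sqrt{3/m}\le\sigma$, we obtain $\|v(A)-v(A')\|_2\le12z\eta\sigma$. Taking $\eta=\theta/(12z\sigma)$ and one vector from each class shows that the set $V:=\{v(A)\}_A$ satisfies
$$\ln(2\mathcal N(\theta))=O\big(z^3k(\sigma/\theta)^2\ln m\big)\qquad\text{for }0<\theta\le\sigma .$$

*Conclusion.* For fixed draws, Fact 2.2(b) now gives
$$\mathbb E_\xi\sup_A|\langle\xi,v(A)\rangle|=O\Big(\sigma\sqrt{z^3k\ln^3m}\Big).$$
By Fact 2.2(a) and (2), with $K$ large enough,
$$\mathbb EZ\le O\Big(\sqrt{z^3kB\ln^3(m)/m}\Big)\cdot\mathbb E\sqrt{1+Z}\le\frac\epsilon8\,(1+\mathbb EZ).$$
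Since $Z$ is bounded, this rearranges to give $\mathbb EZ\le\epsilon/4$. Finally, changing one draw changes $Z$ by at most $B/m$. By Fact 2.1(a) and (2),
$$\Pr[Z>\epsilon/2]\le\exp\big(-\epsilon^2m/(24B^2)\big)\le\delta/4.\qquad\square$$
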